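\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\O}{\mathcal{O}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Her}[1]{\mathcal{H}_{\O,#1}}
\newcommand{\In}{\mathsf{in}}
\newcommand{\bag}{\mathsf{bag}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\pred}[1]{\mathit{#1}}

\title{Uniform Boundedness Is Decidable\\ for Connected Binary Datalog Ontologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that uniform boundedness is decidable for Datalog ontologies without
constants and equality in which all rule bodies are connected and all rule
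heads have arity at most two. For a single rule, connectedness is not needed.
As a consequence, one can decide whether such a connected ontology admits an
optimal obstruction censor for every dataset and policy, although the same
question for one given dataset and policy is undecidable.
\end{abstract}

\section{Introduction}

Query answering over an ontology can be left to a relational database whenever
the recursion in the ontology can be eliminated. For Datalog, this is possible
for all queries exactly when the ontology is \emph{uniformly bounded}, that is,
when a fixed number of rounds of rule application suffices on every dataset.

Whether this property can be recognised depends on the arity of the derived
predicates. It is decidable for arity one \citep{CGKV88} and undecidable for
arity three \citep{HKMV95,Mar99}. That line of work left open arity two, which
is the arity of description logics and of graph data.

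\citet{CKKZ15} met this gap in Controlled Query Evaluation (CQE). They proposed
to protect a confidentiality policy by an \emph{obstruction}, a finite list of
query patterns that are never confirmed to users, and asked whether the
existence of an optimal obstruction is decidable. As evidence of difficulty,
they gave a reduction from uniform boundedness of binary Datalog. Their
reduction is carried out for \emph{connected} ontologies, in which no rule body
splits into parts without common variables.

We prove that uniform boundedness is decidable for connected binary ontologies
without constants and equality (Theorem~\ref{th:main}). Rules may be
non-linear, unguarded and cyclic, and predicates that occur only in bodies may
have any arity. The class contains all the OWL~2~RL rule types listed by
\citet[Table~1]{CKKZ15} that use neither constants nor equality, with no
regularity condition on role chains. We also obtain decidability for a single
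binary rule, connected or not (Theorem~\ref{th:sirup}); the linear case of this
problem was solved by \citet{Var88}.

The known procedures for monadic and guarded rules use tree automata. These
apply because, over tree-like data, the least model is definable in monadic
second-order logic (MSO). Connected binary rules lack this property: they
express context-free path queries and simulate cellular automata. In
Sections~\ref{sec:framework} and~\ref{sec:deep} we introduce a sequence of
decidable tests that every uniformly bounded ontology in our class passes. In
Section~\ref{sec:decide} we show that an ontology passing all of them
\emph{does} have MSO-definable least models, and deduce that it is uniformly
bounded. Thus unboundedness always has a finite certificate.

In Section~\ref{sec:cqe} we return to CQE. We answer the question of
\citeauthor{CKKZ15} negatively, already for connected binary ontologies. In
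contrast, our main theorem decides whether such an ontology admits optimal
obstructions for \emph{all} datasets and policies. We also note there that the
main theorem fails if connectedness is dropped or the arity is raised to three.
Complete proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Datasets and Ontologies}\quad
A \emph{dataset} is a finite set of facts. A \emph{rule} has a non-empty
conjunction of atoms as its body and one atom as its head, and every head
variable occurs in the body. An \emph{ontology} is a finite set of rules.
Throughout the paper, predicates have positive arity, there is no equality, and
rules contain no constants. A conjunction of atoms is \emph{connected} if it
cannot be split into two non-empty parts without common variables. An ontology
is
\begin{itemize}
\item[--] \emph{connected} if all its rule bodies are connected;
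\item[--] \emph{binary} if all its head predicates have arity at most two.
\end{itemize}
A \emph{model} of an ontology $\O$ is a set of facts closed under its rules,
and $\Her{\D}$ is the least model containing $\D$. We write $p$ for the number
of predicates of $\O$ and $b$ for the largest number of atoms in a body.

\smallskip\noindent\textbf{Uniform Boundedness}\quad
An ontology $\O$ is \emph{uniformly bounded} if there is $k$ such that, for
every dataset $\D$, the model $\Her{\D}$ is reached after $k$ rounds of applying
all rules in parallel. The dataset may contain facts over head predicates. A
fact derived in $k$ rounds depends on at most $b^k$ facts of $\D$, and a dataset
of bounded size has boundedly many consequences. Hence uniform boundedness is
equivalent to the existence of $\beta$ such that
\begin{equation}\label{eq:support}
\text{for all $\D$, each fact of $\Her{\D}$ lies in $\Her{X}$ for some
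$X\subseteq\D$ with $|X|\le\beta$.}
\end{equation}
The property is semi-decidable: to check that round $k+1$ never adds a fact, it
suffices to examine the datasets with at most $b^{k+1}$ facts.

\smallskip\noindent\textbf{Normal Form}\quad
In a binary ontology, replace each atom $A(x)$ by $A(x,x)$, and each atom
$E(x_1,\dots,x_k)$ with $k\ge3$ by $E_1(z,x_1)\wedge\dots\wedge E_k(z,x_k)$,
where $z$ is fresh. Reading these replacements as definitions of the old
predicates turns a new dataset into an old one. Every old dataset arises in this
way, and the facts derived from the two datasets correspond round by round. So
the translation preserves uniform boundedness in both directions. It also
preserves connectedness and the number of rules. In
Sections~\ref{sec:framework}--\ref{sec:decide} we therefore assume that all
predicates have arity exactly two, and we consider only facts over the
predicates of $\O$.

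\smallskip\noindent\textbf{Monadic Second-Order Logic}\quad
We use two known results. The first is an instance of the decidability of
boundedness for cost monadic logic over finite trees \citep{CL10}. The second is
the Feferman--Vaught theorem for MSO \citep[see][]{Mak04}.
\begin{itemize}
\item[(CL)] Given an MSO formula $\varphi(X)$ over finite trees labelled by a
finite ranked alphabet, it is decidable whether there is $\beta$ such that every
tree has a set $X$ of at most $\beta$ nodes satisfying $\varphi$.
\item[(FV)] Fix a finite relational signature and a number $q$. Structures with
a distinguished element have only finitely many MSO theories of quantifier rank
$q$. The theories of rank $q$ of two such structures determine that of their
disjoint union with both elements distinguished.
\end{itemize}

\section{Basic Framework}\label{sec:framework}

Our first test checks that rules cannot link constants that are far apart.

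\begin{definition}
A \emph{weighting} of $\O$ assigns a positive integer $d_R$ to each predicate
$R$ so that, for every rule with head $R(x,y)$, the body contains an undirected
path from $x$ to $y$ of total weight at most $d_R$. The path may be empty if
$x=y$.
\end{definition}

\begin{example}\label{ex:club}
Consider the rule
\[
\pred{Member}(x,z)\wedge\pred{Member}(y,z)\wedge\pred{Knows}(x,u)\wedge
\pred{Knows}(u,y)\to\pred{Knows}(x,y).
\]
Unlike plain transitivity, it has a weighting: $d_{\pred{Member}}=1$ and
$d_{\pred{Knows}}=2$. It is not uniformly bounded, as a long
$\pred{Knows}$-path within one club shows. If the atom $\pred{Knows}(u,y)$ is
deleted, the rule remains recursive and unguarded, but one round suffices.
\end{example}

\begin{lemma}\label{lem:weights}
Existence of a weighting is decidable. Every connected, uniformly bounded binary
ontology has a weighting.
\end{lemma}

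The other tests concern derivations, which we allow to be unfinished.

\begin{definition}
A \emph{proof tree} $T$ is a finite rooted tree labelled by facts, in which the
label of each inner node is the head of a ground rule instance whose body atoms
label its children. Each leaf is declared either \emph{given} or \emph{open}.

For a node $t$, let $\partial t$ be the set of constants in its label, and let
$\In(t)$ be the set of constants that occur in the subtree of $t$ but not in
$\partial t$. The tree is \emph{free} if, for every $t$, no constant of $\In(t)$
occurs outside the subtree of $t$. An \emph{expansion} is a free proof tree in
which no label occurs twice on a branch.

The \emph{index} of $t$ is the least number of segments into which the branch
from the root to $t$ can be split so that the labels within each segment have a
constant in common. The tree is \emph{$K$-deep} if all its open leaves have
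index greater than $K$.
\end{definition}

In Example~\ref{ex:club}, always expanding the first $\pred{Knows}$ atom gives
arbitrarily long branches of index one, and a constant with arbitrarily many
neighbours. Alternating between the two atoms makes the index grow.

\begin{lemma}\label{lem:unravel}
For every $K$-deep proof tree $T$ there are a $K$-deep expansion $T'$ and a map
$h$ on constants that sends the root label of $T'$ to that of $T$, and the label
of each inner node, given leaf or open leaf of $T'$ to the label of a node of
the same kind in $T$.
\end{lemma}

We call $(T',h)$ an \emph{unravelling} of $T$. Next we measure how much
information a set of facts carries across a node of an expansion.

\begin{definition}
Let $T$ be an expansion, $t$ a node, and $M$ a set of facts over the constants
of $T$. Constants $u,u'\in\In(t)$ are \emph{twins for $M$ at $t$} if, for all
predicates $R$ and all $v\notin\In(t)$,
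\[
R(u,v)\in M\iff R(u',v)\in M\qquad\text{and}\qquad
R(v,u)\in M\iff R(v,u')\in M.
\]
The \emph{width of $M$ at $t$} is the number of twin classes. The \emph{width}
of $M$ is the maximum over all nodes.
\end{definition}

The width at $t$ depends only on the facts that \emph{cross} $t$, that is, have
one constant in $\In(t)$ and one outside. If a label of $T$ crosses $t$, then
its outer constant lies in $\partial t$. So every set of labels has width at
most $2^{4p}$. At the root, the same bound holds for every set of facts.

\section{Narrow Models and Deep Proof Trees}\label{sec:deep}

A tree automaton cannot in general compute least models, but it can guess a
model of a given width. This suggests the following relaxation
of~\eqref{eq:support}.

\begin{definition}
A set $X$ of leaves \emph{$w$-supports} an expansion $T$ if every model over the
constants of $T$ that has width at most $w$ and contains the labels of $X$ also
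contains the root label. The ontology is \emph{$w$-bounded} if there is $\beta$
such that every expansion without open leaves is $w$-supported by at most
$\beta$ leaves.
\end{definition}

By~\eqref{eq:support}, a uniformly bounded ontology is $w$-bounded for every
$w\ge1$.

\begin{lemma}\label{lem:test}
Given a binary ontology $\O$ and a number $w$, it is decidable whether $\O$ is
$w$-bounded.
\end{lemma}

If a connected ontology passes all these tests, then deep open leaves are
irrelevant to models of small width.

\begin{lemma}\label{lem:narrow}
Let $\O$ be connected, binary, and $w$-bounded for all $w$. For every $w$ there
is $K$ such that, for every $K$-deep expansion, each model of width at most $w$
that contains the labels of the given leaves also contains the root label.
\end{lemma}

Deep proof trees in turn produce sets of small width. For finite sets of facts
$A$ and $X$, let
\[
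\Theta_K(A,X)
\]
be the set of root labels of those $K$-deep proof trees whose given leaves have
labels in $X$ and whose other nodes have labels in $A$. Note that
$X\subseteq\Theta_K(A,X)\subseteq A\cup X$. Recursion over binary facts is
monadic as long as one constant stays fixed, and $\Theta_K$ has to follow only
$K$ such phases. This gives the next lemma.

\begin{lemma}\label{lem:theta}
Fix a binary ontology and a number $K$.
\begin{enumerate}
\item The set $\Theta_K(A,X)$ is definable from $A$ and $X$ by fixed MSO
formulae, one for each predicate.
\item For every $w$ there is $w'$ such that, whenever $A$ and $X$ have width at
most $w$ at a node of an expansion, $\Theta_K(A,X)$ has width at most $w'$ at
that node.
\end{enumerate}
\end{lemma}

\section{Deciding Uniform Boundedness}\label{sec:decide}

\subsection{Connected Binary Datalog}

In Lemma~\ref{lem:narrow}, the depth $K$ depends on the width. Our main
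technical result removes this dependence.

\begin{theorem}\label{th:local}
Let $\O$ be a connected binary ontology that has a weighting and is $w$-bounded
for all $w$. Then there is $K$ such that the root label of every $K$-deep proof
tree follows from $\O$ and the labels of its given leaves.
\end{theorem}

\begin{proof}[Proof (idea)]
Suppose that the given leaves of an expansion $T$ map into a model $N$. By
Lemma~\ref{lem:narrow}, it suffices to extend them to a model of bounded width
that still maps into $N$. We cut $T$ into regions of bounded radius and close
each region under an operator $\Theta_{K'}$. The result has bounded width. To
see that it maps into $N$, however, we need the theorem itself for derivations
that stay within one ball of $T$.

Such a derivation unravels into a new expansion $T'$, which is folded into that
ball, so that many constants of $T'$ have the same image in $N$. We measure this
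collapse by a vector from a fixed finite set. After setting aside constants with
boundedly many images per ball, we show that the passage from $T$ to $T'$
increases the vector lexicographically. The argument is therefore an induction.
The increase relies on a feature of arity two: any two constants of an expansion
are joined by only boundedly many disjoint paths.
\end{proof}

Under the hypotheses of the theorem, $\Her{X}=\Theta_K(A,X)$, where $A$ consists
of all facts over any finite set of constants that includes those of $X$. Least
models are then MSO-definable, and our tests become complete.

\begin{theorem}\label{th:main}
A connected binary ontology is uniformly bounded if and only if it has a
weighting and is $w$-bounded for all $w$. Uniform boundedness of connected
binary ontologies is decidable.
\end{theorem}

\begin{proof}
The conditions are necessary by Lemma~\ref{lem:weights}
and~\eqref{eq:support}. Assume that they hold, and take $K$ from
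Theorem~\ref{th:local}. Let $X$ be a set of labels of an expansion, and let $A$
be the set of all facts over the constants of that expansion. Then $X$ and $A$
have width at most $2^{4p}$. By Lemma~\ref{lem:theta}, the model
$\Her{X}=\Theta_K(A,X)$ has width at most some $w^*$ that depends only on $\O$.
Let $\beta$ witness $w^*$-boundedness.

Now let $\alpha\in\Her{\D}$. Take a proof tree for $\alpha$ whose leaves are all
given and labelled in $\D$, and an unravelling $(T,h)$ of it. Some set of at
most $\beta$ leaves $w^*$-supports $T$; let $X$ be the set of their labels.
Since $\Her{X}$ has width at most $w^*$, it contains the root label. Hence
$\alpha\in\Her{h(X)}$ with $h(X)\subseteq\D$, which proves~\eqref{eq:support}.

To decide the property, first reject if there is no weighting. Then, for
$k=1,2,\dots$, accept if $k$ rounds suffice on all datasets, and reject if $\O$
is not $k$-bounded. Both checks are effective, by Section~\ref{sec:prelim} and
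Lemma~\ref{lem:test}. By the characterisation, the procedure terminates with the
correct answer.
\end{proof}

\subsection{Single Rules}

Suppose that the ontology has only one rule. Components of its body without head
variables do not affect uniform boundedness. If the two head variables lie in
different components, then the derived facts form a Cartesian product, and (CL)
applies directly. What remains is covered by Theorem~\ref{th:main}.

\begin{theorem}\label{th:sirup}
Uniform boundedness is decidable for binary ontologies that consist of one rule,
whether or not the rule is connected or linear.
\end{theorem}

\section{Optimal Obstruction Censors}\label{sec:cqe}

We recall the setting of \citet{CKKZ15}. A \emph{CQE instance} $(\O,\D,P)$
consists of an ontology, a dataset, and a conjunctive query (CQ) $P$, the
\emph{policy}. Queries may contain constants. A \emph{censor} selects, for each
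CQ $Q$, some of its certain answers over $\O$ and $\D$. Its \emph{theory}
consists of the sentences $Q(\vec a)$ for all selected answers $\vec a$. A set
of sentences is \emph{safe} if, together with $\O$, it entails no $P(\vec a)$. A
censor is \emph{optimal} if its theory is safe and no censor with a safe theory
selects strictly more. An \emph{obstruction} $U$ is a finite, possibly empty,
union of Boolean CQs. Its censor selects the certain answers $\vec a$ with
$Q(\vec a)\not\models U$, and $U$ is \emph{optimal} if this censor is.

Call $P$ \emph{bounded for} $\O$ if there is $k$ such that, whenever
$\O\cup X\models P(\vec a)$ for a dataset $X$, at most $k$ facts of $X$ suffice
for this entailment.

\begin{lemma}\label{lem:cqe}
If $P$ is bounded for $\O$, then $(\O,\D,P)$ admits an optimal obstruction for
every $\D$. Conversely, let $\O$ be connected, let $P$ be a connected Boolean CQ
without constants, and let $\D_0$ consist of all facts over one constant and the
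predicates of $\O$ and $P$. If $(\O,\D_0,P)$ admits an optimal obstruction, then
$P$ is bounded for $\O$.
\end{lemma}

We start with the limitations. The next theorem answers the question of
\citet{CKKZ15}.

\begin{theorem}\label{th:instance}
It is undecidable whether a CQE instance admits an optimal obstruction, even if
the ontology is connected and binary and the dataset has one constant.
\end{theorem}

The proof encodes nilpotency of cellular automata. The same encoding marks the
limits of Theorem~\ref{th:main}. In particular, connectedness is a real
restriction at arity two, although \citet[Appendix~C]{CKKZ15} assume it without
loss of generality.

\begin{proposition}\label{prop:limits}
The decidability claim of Theorem~\ref{th:main} fails if connectedness is
dropped, and also if head predicates of arity three are allowed.
\end{proposition}

An ontology is usually fixed before the data and the policies are known. Its
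designer then needs a guarantee for all instances at once, and this guarantee
can be decided.

\begin{theorem}\label{th:schema}
A connected binary ontology $\O$ is uniformly bounded if and only if $(\O,\D,P)$
admits an optimal obstruction for all $\D$ and $P$. Hence the latter property of
connected binary ontologies is decidable.
\end{theorem}

\section{Related Work}

Undecidability of Datalog boundedness is due to \citet{GMSV93}. When datasets
may not contain facts over head predicates, the problem is undecidable already
for linear binary programs \citep{Var88,HKMV95}. Uniform boundedness is
undecidable for arity three \citep{HKMV95}, and \citet{Mar99} proved the same
for linear ternary programs and for single rules of higher arity.

Decidability is known for monadic programs \citep{CGKV88}, guarded formalisms
\citep{BCO12,BOW14,BCCV15}, one linear binary rule \citep{Var88}, and chain
programs and some generalisations of them \citep{Gue90,GV94}. The ``uniformly
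connected'' programs of \citet{Gue90} are such a generalisation and should not
be confused with connected programs. \citet{KKPZ21} determined the complexity
for a single monadic recursive rule, and \citet{BLW13} studied the corresponding
rewritability problem for Horn description logics. To our knowledge, neither
connected binary programs nor non-linear binary single rules were known to be
decidable cases.

Several of our tools are borrowed. Treating proof trees as a regular tree
language goes back to \citet{Cou91} and \citet{CV97}, and reductions of
boundedness to cost automata appear in \citet{BOW14} and \citet{BCCV15}.
\citet{OMCR22} observe that connected rewritable theories link only nearby
constants, which is the idea behind Lemma~\ref{lem:weights}. They also note that
an extra argument makes any theory connected at the price of a higher arity. Our
width and its encoding are in the style of NLC-width \citep{Wan94}, and
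$\Theta_K$ resembles the nested monadically defined queries of \citet{RK13}.
Restricting repeatedly to a ball while setting a few elements aside was
suggested by the splitter game of \citet{GKS17}. The new step is
Theorem~\ref{th:local}, which derives MSO-definability from semantic tests
instead of from the syntax of the rules.

\section{Conclusions}

For connected binary Datalog without constants and equality, unboundedness is
always witnessed by the absence of a weighting or by models of some fixed width.
This makes uniform boundedness decidable, and with it the availability of
optimal obstructions for all datasets and policies. Our proof gives no
elementary bound on the running time, and we leave the exact complexity open. It
also does not cover constants, equality or existential rules.

\appendix
\section{Appendix (Proofs)}

\subsection{Proofs for Section~\ref{sec:framework}}

For an inner node $t$ of a proof tree $T$, let $\bag(t)$ be the set of constants
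in the labels of its children. It contains $\partial t$ and has at most $2b$
elements. Let $G_T$ be the graph on the constants of $T$ with an edge between
$u$ and $v$ for each label $R(u,v)$ with $u\ne v$. The following properties of a
free tree are immediate from the definition.
\begin{itemize}
\item[(F1)] On a branch, the nodes whose labels mention a given constant are
consecutive.
\item[(F2)] For an inner node $t$, the set $\In(t)$ is the disjoint union of
$\bag(t)\setminus\partial t$ and the sets $\In(s)$ for the children $s$ of $t$.
So $\In(s)\subseteq\In(t)$ if $s$ is below $t$, and the two sets are disjoint if
$s$ and $t$ are incomparable.
\item[(F3)] Every path in $G_T$ from $\In(t)$ to its complement meets
$\partial t$.
\item[(F4)] The inner nodes whose bags contain a constant $u$ form a subtree,
and $u\in\partial t$ for each node $t$ of this subtree except possibly the
topmost. Unless $T$ is a single node, the bags form a tree decomposition of
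$G_T$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Once a simple path is chosen in each body, the conditions on the weights form a
system of linear inequalities over the positive integers. So existence of a
weighting is decidable.

Let $\O$ be connected and satisfy~\eqref{eq:support}. View datasets as
undirected graphs, and let $d_R$ be the largest distance between $u$ and $v$ in
$\D$, over all $\D$ and all $R(u,v)\in\Her{\D}$. Connected rules link only
constants from the same component. Applying this to the set $X$
in~\eqref{eq:support} gives $d_R\le\beta$, and a one-fact dataset gives
$d_R\ge1$.

Take a rule with head $R(x,y)$ and regard its variables as constants. Replace
each body atom $S(u,v)$ with $u\ne v$ by a dataset that entails it and in which
$u$ and $v$ are at distance $d_S$, choosing all other constants fresh. The
result entails $R(x,y)$, and the distance between $x$ and $y$ in it equals their
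weighted distance in the body. That distance is therefore at most $d_R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unravel}]
Process the inner nodes from the root downwards. At $t$, give globally fresh
names to the constants of $\bag(t)\setminus\partial t$ throughout the subtree of
$t$. The result is a free proof tree; let $h$ restore the original names. A
segment with a common constant after the renaming had one before, so no index
has decreased.

While some node $t$ has the same label as a proper descendant $t'$, replace the
subtree of $t$ by that of $t'$. This preserves freeness. By (F1), all labels
between $t$ and $t'$ mention all constants of $\partial t$. Hence any splitting
of a shortened branch extends to a splitting of the original branch with the
same number of segments, and no remaining leaf has a smaller index than before.
\end{proof}

\subsection{Proofs for Section~\ref{sec:deep}}

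\begin{proof}[Proof of Lemma~\ref{lem:test}]
We encode an expansion, up to renaming, as a tree over a finite ranked alphabet.
Each node records its predicate, the rule applied to it if any, and the
equalities among the argument positions of its own label and those of its
children. By (F4), two positions carry the same constant if and only if they are
linked by a chain of recorded equalities. So constants are the classes of an
MSO-definable equivalence on positions, and quantification over constants and
sets of constants translates to MSO over the code. A labelled tree is a code if
and only if its records are locally consistent and no fact repeats on a branch.
This is again expressible in MSO.

Next we encode a set $M$ of width at most $w$. Number the twin classes at each
node by elements of $\{1,\dots,w\}$. The \emph{blocks} of an inner node $t$ are
the twin classes at its children and the singletons from
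$\bag(t)\setminus\partial t$. By (F2), they partition $\In(t)$, and each lies
within one twin class at $t$. If blocks $B,B'$ are not both classes of the same
child, then $M$ contains either all or none of the facts $R(u,v)$ with $u\in B$
and $v\in B'$. Annotate $t$ with the class number of each block, and with the
triples $(R,B,B')$ of this kind for which all the facts are present. At the root
$t_0$, also record the facts that mention a constant of $\partial t_0$, in terms
of the twin classes at $t_0$.

These annotations come from a finite alphabet and determine $M$: a fact $R(u,v)$
is read off at the lowest node $t$ with $u,v\in\In(t)$, or at the root if there
is no such node. Conversely, every annotation defines in this way a set of width
at most $w$, because constants with the same number at $t$ are treated alike
from then on. The numbers of a constant along a branch are computed by a finite
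automaton, so membership in the defined set is expressible in MSO.

We can therefore construct an MSO formula $\varphi(X)$ stating that, if the tree
is a code, then $X$ is a set of leaves that $w$-supports it. Now apply (CL).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:narrow}]
Let $\beta$ witness $(w+1)$-boundedness and put $K=\beta+1$. Let $T$ be a
$K$-deep expansion, and let $M$ be a model of width at most $w$ containing the
labels of its given leaves. Regarding all leaves as given, choose a set $X$ of
at most $\beta$ leaves that $(w+1)$-supports $T$. View the labels of $X$ as a
graph, and let $C$ be the set of constants in those components that contain the
label of an open leaf.

Suppose that $C$ contains a constant of the root label. Then a path with at most
$\beta+1$ vertices leads from this constant to $\partial t$, for some open leaf
$t$. By (F3), the path meets $\partial s$ for every node $s$ on the branch to
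$t$. By (F1), the index of $t$ is then at most $\beta+1$, a contradiction.

Let $M'$ consist of all facts over $C$ and the facts of $M$ that mention no
constant of $C$. It is a model because $\O$ is connected, and it contains the
labels of $X$. At each node $s$, the constants of $C\cap\In(s)$ are twins for
$M'$, and twins for $M$ outside $C$ remain twins. So $M'$ has width at most
$w+1$ and contains the root label. This label avoids $C$, and hence lies in $M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:theta}]
For Statement~1 we use induction on $K$, starting from
$\Theta_0(A,X)=A\cup X$. Consider a proof tree with root label $R(u,v)$. For a
node $t$, let $S(t)\subseteq\{u,v\}$ be the set of constants common to all
labels from the root to $t$. A branch is split optimally by making its first
segment as long as possible. Hence the tree is $(K+1)$-deep if and only if
$S(t)=\emptyset$ for all open leaves $t$, and the subtree of each topmost node
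$t$ with $S(t)=\emptyset$ is $K$-deep.

Put $Y_\emptyset=\Theta_K(A,X)$. For non-empty $S\subseteq\{u,v\}$, let the sets
$Y_S$ be the least ones such that a fact $\alpha$ mentioning all constants of
$S$ lies in $Y_S$ whenever
\begin{itemize}
\item[--] $\alpha\in X$, or
\item[--] $\alpha\in A$ is the head of a rule instance each of whose body facts
$R'(u',v')$ lies in $Y_{S\cap\{u',v'\}}$.
\end{itemize}
Then $R(u,v)\in\Theta_{K+1}(A,X)$ if and only if $R(u,v)\in Y_{\{u,v\}}$. For
$S\ne\emptyset$, every fact of $Y_S$ mentions $u$ or $v$, so $Y_S$ is described
by $4p$ sets of constants. We have thus defined a monadic least fixed point with
parameters $u$ and $v$, which is expressible in MSO.

For Statement~2, let $t$ be the node. Colour each constant in $\In(t)$ by its
pair of twin classes for $A$ and $X$, using at most $w^2$ colours. Colour each
other constant by the facts of $A$ and $X$ that link it to each of these
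colours. The number of colours is bounded in terms of $p$ and $w$. The relations
of $A$ and $X$ are quantifier-free definable in the disjoint union of the two
coloured substructures induced by $\In(t)$ and its complement. Let $q$ bound the
quantifier rank of the formulae from Statement~1. By (FV), constants with the
same theory of rank $q$ in the first substructure are twins for
$\Theta_K(A,X)$, and the number of such theories is bounded.
\end{proof}

\subsection{Proofs for Section~\ref{sec:decide}}

Until the end of the proof of Theorem~\ref{th:local}, we fix an ontology
satisfying its hypotheses, together with a weighting. Put
\[
d=\max_R d_R\qquad\text{and}\qquad n=(2b+3)d.
\]
In an expansion $T$, give the edge of $G_T$ that comes from a label $R(u,v)$ the
length $d_R$. Let $\dist$ be the resulting distance, and let $B(m,r)$ be the set
of constants at distance at most $r$ from $m$. The distance between two sets is
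the least distance between their members. A fact $R(u,v)$ over the constants of
$T$ is \emph{short} if $\dist(u,v)\le d_R$. All labels are short. By the
definition of a weighting, the short facts form a model. By connectedness, the
constants of a rule instance with short body facts are within distance $bd$ of
one another.

\begin{lemma}\label{lem:geometry}
There is a number $\gamma\ge b$ such that, for all distinct constants $o,m$ of
an expansion $T$, at most $\gamma$ neighbours of $m$ in $G_T$ can be reached
from $o$ by a path that has at most $n+d$ edges and avoids $m$.
\end{lemma}

\begin{proof}
We may assume that $T$ has an inner node. Put $q=2b(b+1)^{2p}$. We first show
that, for each $u\ne m$, some set of at most $q$ constants contains an internal
vertex of every path from $u$ to $m$ that has at least two edges. Let $S$ be the
set of inner nodes whose bags contain both $u$ and $m$.

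If $S$ is empty, the subtrees that (F4) assigns to $u$ and $m$ are disjoint.
Take the tree edge that leaves the first towards the second. The intersection of
the bags at its ends contains neither $u$ nor $m$, and separates them.

Otherwise $S$ is a subtree, and by (F4) all its nodes $t$ except possibly the
topmost have $\partial t=\{u,m\}$. There are only $2p$ such labels, and none
repeats on a branch. So $|S|\le(b+1)^{2p}$, and the bags of $S$ contain at most
$q$ constants. Suppose that the internal vertices of a path avoid these bags.
Then they occur only in bags of one component of the decomposition tree with $S$
removed. This component covers the first and last edges of the path, so both $u$
and $m$ occur in its bags. By (F4), both then occur in the bag of its node
adjacent to $S$, which contradicts the definition of $S$.

Now take a breadth-first search tree of $G_T-m$ rooted at $o$, and keep only its
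paths to the neighbours in question. A vertex $u$ with $k$ children is joined to
$m$ by $k$ internally disjoint paths, each with at least two edges. So $k\le q$.
The tree has depth at most $n+d$, and $\gamma=(q+1)^{n+d}$ works.
\end{proof}

We now define the measure for the induction. Let $g$ be any map on the constants
of an expansion $T$. For a set $W$ of constants, write
\[
\nu(W,m,r)=|g(W\cap B(m,r))|.
\]

\begin{definition}
Let $\rho=(\rho_0,\dots,\rho_n)\in\{0,\dots,d\}^{n+1}$ and $c\ge1$. The pair
$(T,g)$ has \emph{profile $\rho$ with bound $c$} if there are sets of constants
$W_0,\dots,W_n$, where $W_0$ is the set of all constants of $T$, such that for
every constant $m$:
\begin{itemize}
\item[(a)] $\nu(W_i,m,\rho_i)\le c$ for all $i\le n$;
\item[(b)] $\nu(W_i,m,\rho_i+1)\le c$ for all $i<n$ with $m\notin W_{i+1}$.
\end{itemize}
Given such sets, the \emph{exceptional set} $Z$ is $W_j$ for the least $j$ with
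$\rho_j=d$, and is empty if there is no such $j$.
\end{definition}

Every pair has profile $(0,\dots,0)$ with bound $1$: let every $W_i$ contain all
constants. By (a), the exceptional set satisfies
\begin{equation}\label{eq:thin}
\nu(Z,m,d)\le c\quad\text{for all $m$.}
\end{equation}
We order profiles lexicographically, with $\rho_0$ most significant.

\begin{lemma}\label{lem:progress}
Let $(T,g)$ have profile $\rho$ with bound $c$ and exceptional set $Z$, where
$\rho_0<d$. Let $T'$ be an expansion, and let $h$ map its constants into a ball
$B(o,n)$ of $T$. Assume that $h$ sends all labels of $T'$ to short facts, and
sends no constant in the label of an inner node into $Z$. Then $(T',g\circ h)$
has a profile $\rho'>\rho$ with bound $1+\gamma c$.
\end{lemma}

\begin{proof}
Let $\nu'$ refer to $(T',g\circ h)$. Since $h$ sends labels to short facts, it
does not increase distances. Hence
\begin{equation}\label{eq:pull}
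\nu'(h^{-1}(W),m,r)\le\nu(W,h(m),r).
\end{equation}

\smallskip\noindent\emph{Case 1: some entry of $\rho$ equals $d$.}
Let $\rho_j$ be the first such entry, so that $j\ge1$ and $Z=W_j$. Put
\[
\rho'=(\rho_0,\dots,\rho_{j-2},\rho_{j-1}+1,0,\dots,0).
\]
Let $W'_i=h^{-1}(W_i)$ for $i<j$, and let $W'_i$ contain all constants of $T'$
for $i\ge j$. For $i<j-1$, both conditions follow from~\eqref{eq:pull}.
Condition~(b) is vacuous for $i\ge j-1$, and (a) is trivial for $i\ge j$.

It remains to bound $\nu'(W'_{j-1},m,\rho_{j-1}+1)$. If $m$ occurs in the label
of an inner node, then $h(m)\notin W_j$, so (b) and~\eqref{eq:pull} give the
bound $c$. Otherwise, by (F4), $m$ occurs in at most $b$ labels and has at most
$b$ neighbours. Its ball of radius $\rho_{j-1}+1$ is covered by $m$ itself and
the balls of radius $\rho_{j-1}$ around these neighbours. So (a)
and~\eqref{eq:pull} give the bound $1+bc$.

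\smallskip\noindent\emph{Case 2: all entries of $\rho$ are less than $d$.}
Put $V_i=W_i\cap B(o,n-i)$ for $i\le n$, and $V_{n+1}=\emptyset$. We claim that
\begin{equation}\label{eq:claim}
\nu(V_i,m,\rho_i+1)\le1+\gamma c\quad
\text{for all $i\le n$ and all $m\notin V_{i+1}$.}
\end{equation}
If $\dist(o,m)<n-i$, then $i<n$ and $m\notin W_{i+1}$, so (b) applies. Assume
now that $\dist(o,m)\ge n-i$, and let $u\ne m$ lie in
$V_i\cap B(m,\rho_i+1)$. Since $\dist(o,u)\le\dist(o,m)$, a shortest path from
$o$ to $u$ avoids $m$; in particular, $o\ne m$. Let $m_1$ be the vertex after
$m$ on a shortest path from $m$ to $u$. Then $u\in B(m_1,\rho_i)$, and $m_1$ can
be reached from $o$, via $u$, with at most $n+d$ edges and avoiding $m$. By
Lemma~\ref{lem:geometry}, there are at most $\gamma$ possible vertices $m_1$.
By (a), each accounts for at most $c$ values $g(u)$. This
proves~\eqref{eq:claim}.

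Now take $W'_i=h^{-1}(V_i)$ and $\rho'=(\rho_0,\dots,\rho_{n-1},\rho_n+1)$. The
set $W'_0$ contains all constants of $T'$, because $h$ maps into $B(o,n)$.
By~\eqref{eq:pull}, condition~(a) for $i<n$ is inherited from $T$, while
condition~(b), and condition~(a) for $i=n$, follow from~\eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:local}]
We prove the following statement for all profiles $\rho$, by induction from the
largest profile downwards.
\begin{quote}
$(\ast_\rho)$ For every $c$ there is $K(\rho,c)$ with the following property.
Let $T$ be a $K(\rho,c)$-deep expansion, let $g$ send the labels of its given
leaves into a model $N$, and let $(T,g)$ have profile $\rho$ with bound $c$.
Then $g$ sends the root label into $N$.
\end{quote}
The theorem follows with $K=K((0,\dots,0),1)$. Indeed, given a $K$-deep proof
tree, let $(T,g)$ be an unravelling of it, and let $N$ be the least model
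containing the labels of its given leaves.

Fix $\rho$ and $c$. Choose $K'\ge1$ such that $K'\ge K(\rho',1+\gamma c)$ for
each of the finitely many $\rho'>\rho$. Below, \emph{bounded} means bounded in
terms of $\O$, its weighting, $c$ and $K'$. Let $T$, $g$ and $N$ be as in
$(\ast_\rho)$, but with no assumption on depth, and let $Z$ be the exceptional
set. We construct a model $M$ of bounded width that contains the labels of the
given leaves and satisfies $g(M)\subseteq N$. Lemma~\ref{lem:narrow}, applied to
this bound on the width, then provides $K(\rho,c)$.

\medskip\noindent\textbf{Regions.}
Select \emph{checkpoints} in $T$ from the top down. The root is a checkpoint.
Another node $s$ is a checkpoint if $\dist(\partial s,\partial t)>d$, where $t$
is the nearest checkpoint strictly above $s$; we then call $t$ the
\emph{predecessor} of $s$. The \emph{region} of a checkpoint $t$ consists of $t$
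and the non-checkpoints whose nearest checkpoint above is $t$. The \emph{owner}
of a fact is the lowest checkpoint $t$ such that $\In(t)$ contains all its
constants, or the root if there is none. This is well defined by (F2).

Let $t$ be a checkpoint and $o\in\partial t$. We claim that
\begin{equation}\label{eq:ball}
\text{a rule instance with short body facts and head owned by $t$ lies within
$B(o,n)$.}
\end{equation}
Each node of the region has a constant within distance $2d$ of $o$ in its label.
So the bags of the inner nodes of the region lie within $B(o,(b+2)d)$. Let $u$
be a constant of the head, which is a short fact. By (F2), either $u$ lies in
$\partial t$ or in one of these bags, or $u\in\In(s)$ for a checkpoint $s$ with
predecessor $t$. In the last case the head has a constant outside $\In(s)$,
since its owner is $t$. By (F3), $u$ is then within distance $d$ of
$\partial s$, which is part of one of these bags. Thus $\dist(o,u)\le(b+3)d$ in
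all cases. The other constants of the instance are within distance $bd$ of $u$,
which proves~\eqref{eq:ball}.

\medskip\noindent\textbf{Construction of $M$.}
Define the following sets of facts over the constants of $T$:
\begin{itemize}
\item[--] $M^+$ consists of the short facts that $g$ sends into $N$;
\item[--] $L$ consists of the labels of the given leaves and the facts of $M^+$
that mention a constant of $Z$;
\item[--] $A_t$, for a checkpoint $t$, consists of the short facts owned by $t$
that mention no constant of $Z$.
\end{itemize}
The set $M^+$ is a model, being the intersection of two models, and
$L\subseteq M^+$. The sets $A_t$ are pairwise disjoint. For $Y\subseteq M^+$,
put
\[
F(Y)=L\cup\bigcup_t\Bigl(A_t\cap
\Theta_{K'}\bigl(A_t,\;L\cup(Y\setminus A_t)\bigr)\Bigr).
\]
We show that $F(Y)\subseteq M^+$. Let $\alpha$ lie in the term for $t$, and let
$(T',h)$ be an unravelling of a proof tree witnessing this. If $T'$ is a single
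node, it is a given leaf because $K'\ge1$, and so $\alpha\in M^+$.

Otherwise, we check the hypotheses of Lemma~\ref{lem:progress}. We have
$\rho_0<d$, since $\rho_0=d$ would put all constants into $Z$ and make $A_t$
empty. The map $h$ sends all labels to short facts, and the labels of inner
nodes into $A_t$, so these avoid $Z$. Every constant of $T'$ lies in a bag, so
by~\eqref{eq:ball} the image of $h$ lies in $B(o,n)$, where $o\in\partial t$.
Hence $(T',g\circ h)$ has a larger profile with bound $1+\gamma c$. Moreover,
$T'$ is $K'$-deep, and $g\circ h$ sends the labels of its given leaves into $N$.
The induction hypothesis gives $g(\alpha)\in N$. As $\alpha$ is short,
$\alpha\in M^+$.

Thus $F$ is a monotone operator on the subsets of $M^+$. Let $M$ be its least
fixed point, and write $X_t=L\cup(M\setminus A_t)$. Then $L\subseteq M$ and
$g(M)\subseteq N$. Moreover,
\begin{equation}\label{eq:fix}
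M=\Theta_{K'}(A_t,X_t)\quad\text{for every checkpoint $t$.}
\end{equation}
Indeed, a fact on the right lies in $X_t\subseteq M$ or in the term of $F(M)$
for $t$. Conversely, a fact of $M$ lies in $X_t$ or in $A_t\setminus L$, and in
the second case it can only come from that term.

\medskip\noindent\textbf{$M$ is a model.}
Take a rule instance with body in $M$. Its head $\alpha$ lies in $M^+$. If
$\alpha$ mentions a constant of $Z$, then $\alpha\in L$. Otherwise
$\alpha\in A_t$ for its owner $t$. By~\eqref{eq:fix}, each body fact has a
$K'$-deep proof tree witnessing its membership in $\Theta_{K'}(A_t,X_t)$.
Joining these trees under a new root labelled $\alpha$ decreases no index. So
$\alpha\in M$, again by~\eqref{eq:fix}.

\medskip\noindent\textbf{$A_t$ and $L$ have bounded width.}
Fix a node $s$. For $u\in\In(s)$, let $\delta(u)$ list the distances from $u$ to
the constants of $\partial s$, truncated at $d+1$, and record whether $u\in Z$.
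Let $v\notin\In(s)$. By (F3), $\delta(u)$ and $v$ determine which facts between
$u$ and $v$ are short. The owner of these facts depends only on $v$: by (F2),
the checkpoints $t$ with $u,v\in\In(t)$ are exactly those strictly above $s$
with $v\in\In(t)$. So constants with the same $\delta$ are twins for every
$A_t$.

A constant of a short fact that crosses $s$ is within distance $d$ of
$\partial s$. By~\eqref{eq:thin}, the images under $g$ of all such constants
from $Z$ form a set $J$ with $|J|\le2c$. For $u\in\In(s)$, record $\delta(u)$,
the value $g(u)$ if it lies in $J$, and which of the facts $R(g(u),z)$ and
$R(z,g(u))$ with $z\in J$ belong to $N$. Constants with the same record are
twins for the set of facts of $M^+$ that mention a constant of $Z$. There are
boundedly many records, and the labels of the given leaves have width at most
$2^{4p}$. So $L$ has bounded width at $s$.

\medskip\noindent\textbf{$M$ has bounded width at checkpoints.}
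At the root this holds for every set of facts. Let $s$ be a checkpoint with
predecessor $t$, and consider a short fact with constants $u\in\In(s)$ and
$v\notin\In(s)$. If $v\notin\In(t)$, then by (F3) a shortest path from $u$ to
$v$ meets both $\partial s$ and $\partial t$. This contradicts
$\dist(\partial s,\partial t)>d$. So the fact is owned by $t$.

It follows that a fact of $M\setminus A_t$ crossing $s$ mentions a constant of
$Z$, and hence lies in $L$. Thus $X_t$ and $L$ have the same width at $s$.
By~\eqref{eq:fix} and Lemma~\ref{lem:theta}, $M$ has bounded width at $s$. This
bound does not rely on the width of $M$ at any other checkpoint.

\medskip\noindent\textbf{$M$ has bounded width at the other nodes.}
Let $s\ne t$ lie in the region of $t$. A fact of $X_t\setminus L$ is short,
mentions no constant of $Z$, and is not in $A_t$. So it is not owned by $t$. If
it crosses $s$, its outer constant must therefore lie outside $\In(t)$.

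Let $u,u'\in\In(s)$ be twins for $L$ and for $A_t$ at $s$, and twins for $M$ at
$t$. Suppose that $R(u,v)\in X_t$ with $v\notin\In(s)$. If $R(u,v)\in L$, then
$R(u',v)\in L$. Otherwise $v\notin\In(t)$, and so
$R(u',v)\in M\setminus A_t$. The same argument applies to $R(v,u)$, and with $u$
and $u'$ exchanged. Hence $u$ and $u'$ are twins for $X_t$ at $s$. By the two
previous steps, $X_t$ has bounded width at $s$. By~\eqref{eq:fix} and
Lemma~\ref{lem:theta}, so does $M$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sirup}]
Let the rule $r$ have head $R(x,y)$. Suppose first that $x$ and $y$ lie in the
same connected component of the body, and let $r'$ be obtained by deleting the
other components. On a dataset in which all deleted components have a match, $r$
and $r'$ behave identically. On any other dataset, $r$ never fires. So $r$ is
uniformly bounded if $r'$ is. Conversely, adding a disjoint copy of the body of
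$r$ to a dataset makes $r$ behave like $r'$, and does not affect the evaluation
of the connected rule $r'$ on the original part. So $r'$ is uniformly bounded if
$r$ is, and Theorem~\ref{th:main} applies.

Otherwise the body splits into two parts without common variables, one
containing $x$ and the other $y$. Then $\Her{X}$ has the form
$X\cup\{R(u,v)\mid u\in U,\,v\in V\}$, where $U$ and $V$ are the answers to the
two parts in $\Her{X}$. A fact therefore lies in $\Her{X}$ if and only if it
lies in every model of this form, for arbitrary sets $U$ and $V$. This is an MSO
condition. With the encoding of expansions from the proof of
Lemma~\ref{lem:test}, (CL) decides whether there is $\beta$ such that the root
label of every expansion without open leaves follows from at most $\beta$ leaf
labels. By Lemma~\ref{lem:unravel}, this is equivalent to~\eqref{eq:support}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:cqe}}

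\begin{proof}[Proof of Lemma~\ref{lem:cqe}]
Let $\Gamma$ be the set of Boolean CQs entailed by the ontology and the dataset.
By compactness and Zorn's lemma, every safe subset of $\Gamma$, including the
empty one, extends to a maximal safe subset. The optimal censors are exactly
those that, for some maximal safe $S\subseteq\Gamma$, select $\vec a$ for $Q$ if
and only if $Q(\vec a)\in S$. Let $[Q]$ be the dataset obtained from a Boolean
CQ $Q$ by replacing its variables with globally fresh constants, and let
$[S]=\bigcup_{Q\in S}[Q]$.

Suppose that $k$ witnesses boundedness of $P$, and fix a maximal safe $S$.
Members of $\Gamma$ use only predicates and constants of $\O\cup\D$. So, up to
renaming, finitely many members of $\Gamma\setminus S$ have at most $k$ atoms.
Let $U$ be their union. No $Q\in S$ entails $U$: it would entail a disjunct,
which would then belong to $S$ by maximality. If $Q\in\Gamma\setminus S$, then
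$\O\cup S\cup\{Q\}$ entails some $P(\vec a)$, and at most $k$ facts of
$[S]\cup[Q]$ suffice for this. Those from $[Q]$ form a non-empty subquery $Q'$
such that $S\cup\{Q'\}$ is not safe. So $Q'$ is a disjunct of $U$, and
$Q\models U$. Thus $U$ is optimal.

For the converse, let $U$ be an optimal obstruction for $(\O,\D_0,P)$, let $S$
be the theory of its censor, and let $k$ bound the number of atoms in its
disjuncts. For a non-empty dataset $X$ over the predicates of $\O$ and $P$, let
$Q_X$ be obtained by replacing all constants with existential variables. Then
$Q_X\in\Gamma$. If $\O\cup X\models P$, then $Q_X\notin S$, so $Q_X\models U$.
Hence $Q_Y\models U$ for some $Y\subseteq X$ with $|Y|\le k$. Now
$Q_Y\notin S$, and maximality gives $\O\cup[S]\cup[Q_Y]\models P$. The sets
$[S]$ and $[Q_Y]$ have no constant in common, and $\O$ and $P$ are connected. So
one of the two sets entails $P$ together with $\O$. Since $S$ is safe,
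$\O\cup Y\models P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:instance}]
Let $\Sigma$ be a finite set with an element $\bot$, and let
$f\colon\Sigma^2\to\Sigma$ satisfy $f(a,\bot)=f(\bot,a)=\bot$ for all $a$.
Define the value of a non-empty word by $\val(a)=a$ and
\[
\val(a_1\dots a_m)=f\bigl(\val(a_1\dots a_{m-1}),\val(a_2\dots a_m)\bigr).
\]
Call $f$ \emph{nilpotent} if, for some $m$, all words of length $m$ have value
$\bot$. This is nilpotency of a one-way cellular automaton with a spreading
state, which is undecidable \citep{Kar92}. Let $P=\exists x.\,\pred{Alarm}(x)$,
and let $\O_f$ consist of the following connected rules, for all
$a,a',e,e'\in\Sigma$:
\begin{align*}
E_a(x,y)&\to V_a(x,y),\\
E_e(x,x')\wedge V_a(x,y')\wedge V_{a'}(x',y)\wedge E_{e'}(y',y)
  &\to V_{f(a,a')}(x,y),\\
E_e(x,y)\wedge\pred{Reach}(y)&\to\pred{Reach}(x),\\
\pred{Start}(x)\wedge\pred{Reach}(x)&\to\pred{Alarm}(x),\\
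V_\bot(x,y)&\to\pred{Alarm}(x).
\end{align*}
By Lemma~\ref{lem:cqe}, it suffices to show that $P$ is bounded for $\O_f$ if
and only if $f$ is nilpotent.

Let $m$ witness nilpotency. If a dataset contains a directed walk of $m$ facts
over the predicates $E_a$, then these facts yield a $V_\bot$ fact, and hence
$P$, within $m+1$ rounds. Suppose that there is no such walk. In a proof tree,
each step from the head of the second or third rule to a $V$ or $\pred{Reach}$
atom of its body moves the first argument forwards, or the second argument
backwards, along an $E$ fact. A branch has at most $2(m-1)$ such steps and at
most two others. So all derivations have height at most $2m$. In both cases,
boundedly many facts suffice for $P$ whenever it is entailed.

If $f$ is not nilpotent, then for every $m$ there is a word of length $m$ whose
value is not $\bot$. No factor of this word has value $\bot$ either. Take a path
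of $E$ facts spelling the word, with $\pred{Start}$ at its first constant and
$\pred{Reach}$ at its last. A fact $V_a(u,v)$ is derived only if $a$ is the
value of the factor between $u$ and $v$, so no $V_\bot$ fact is derived. Hence
this dataset entails $P$, but no proper subset does.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
Extend $\O_f$ by rules that derive $\pred{Dom}(x)$ from every argument position
of every predicate. Also add the rules with body
$\pred{Alarm}(z)\wedge\pred{Dom}(x)\wedge\pred{Dom}(y)$ and heads $V_a(x,y)$,
$\pred{Reach}(x)$ and $\pred{Alarm}(x)$. Let $m$ witness nilpotency of $f$. If
$\O_f$ yields an $\pred{Alarm}$ fact, it does so within $2m$ rounds, and the
extended ontology reaches its least model one round later. If it does not, the
evaluation stops within $2m$ rounds. If $f$ is not nilpotent, the paths above
without their $\pred{Start}$ fact require arbitrarily many rounds. So the
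extended binary ontology is uniformly bounded if and only if $f$ is nilpotent.

Finally, add the same fresh variable as an extra argument to all atoms of each
rule. The result is connected and has arity three. It evaluates the previous
ontology separately for each value of that argument, so uniform boundedness is
unaffected.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:schema}]
If $\O$ is uniformly bounded, then every policy is bounded for $\O$
by~\eqref{eq:support}, and Lemma~\ref{lem:cqe} applies. Conversely, for each
head predicate $R$, of arity $k$, consider the policy
\[
P_R=\exists x_1\dots\exists x_k.\;R(x_1,\dots,x_k)\wedge
C_1(x_1)\wedge\dots\wedge C_k(x_k),
\]
where the predicates $C_i$ are fresh. By Lemma~\ref{lem:cqe}, $P_R$ is bounded
for $\O$. Given $R(a_1,\dots,a_k)\in\Her{\D}$, with $\D$ over the predicates of
$\O$, apply this to $\D\cup\{C_1(a_1),\dots,C_k(a_k)\}$. It follows that
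boundedly many facts of $\D$ entail $R(a_1,\dots,a_k)$, which
is~\eqref{eq:support}. Decidability follows from Theorem~\ref{th:main}.
\end{proof}

\end{document}
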